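# Lifting Guarantees to Two-Level Controllers, with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the lifting theorem of Delgrange, Avni, Lukina, Schilling, Nowé, and Pérez (AAMAS 2025). The theorem bounds the gap between the true value of a two-level controller and the value predicted from independently learned models of its rooms. Our proof extends the prediction to a function on concrete states, bounds its one-step error, and averages once over the stationary distribution. It uses only the Bellman equations and the definition of total variation, and it removes the factor $1/(1-\gamma)$ from the bound. A separate short argument gives a distribution-shift constant that does not depend on the number of states.

**Keywords:** Markov decision processes; controller synthesis; latent models; simulation lemma

## 1 Introduction

We study the problem of certifying a controller assembled from separately trained parts. In the framework of Delgrange et al. [1], the environment is a known graph, the *map*, whose vertices hold Markov decision processes (MDPs) called *rooms*. Think of a robot crossing a building. It learns one policy per door, together with a small *latent* model of each room. A *planner* then chooses the doors, using a *succinct model* that records only the predicted value of each room traversal.

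The main result of [1], its Theorem 5, states that small losses in the individual rooms make the overall prediction accurate. (Numbering refers to the AAMAS 2025 version with appendices.) The proof combines four results:

- a path decomposition showing that the succinct model preserves values (Thm. 4);
- an average value bound imported from [2] (Lem. 1);
- its conversion into a bound at the initial states (Thm. 1);
- a comparison of global and local losses through an auxiliary MDP for each room (Thm. 8).

**Approach.** We use none of these. To each concrete state we attach a prediction: the latent value of leaving the current room, times the succinct value of the remaining route. Its error satisfies a one-step inequality in which the gap to be bounded appears at the reset state. Under the stationary distribution, the errors at all other states cancel.

**Contributions.**

1. *A direct proof.* We prove the lifting theorem under its original hypotheses, with a bound smaller by the factor $1-\gamma$ (Thm. 1). The entire proof is Appendix A.
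2. *An explicit constant.* If training and deployment entrance probabilities agree up to a factor $\rho$, the constant is at most $\rho(\rho+1)$ (Thm. 2). The corresponding constant in [1] contains $\rho^{|\mathcal S|}$. We also show that entrances must be compared separately for each exit direction (Example 1).

**Related work.** The ingredients are classical. Comparing Bellman equations is the usual route to the *simulation lemma* of Kearns and Singh [3]; see [4] for a tight version under uniform errors. Averaging this comparison over a stationary distribution appears in [5, 2], where discounting supplies the contraction. The later single-MDP bound of [6], like [1], first bounds the average error and then divides by the reset probability.

The closest precedent for our averaging step is Huang [7, Thm. 4], who averages a Bellman equation with zero discount at terminal states to relate episodic and steady-state rewards. The step is also an instance of the drift method [8]. The product form of our prediction comes from option models [9] and occurs inside the proof of [1, Thm. 4]. Paying for a change of distribution by a density ratio is standard [10] and is also done in [1].

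Our contribution is to apply these ideas directly to the succinct prediction, so that no intermediate model is needed. We know of no earlier proof of the lifting theorem other than that of [1].

## 2 Preliminaries

**Markov chains.** State spaces are finite or countable. For a distribution $\mu$, a transition kernel $P$, and a bounded function $h$, write $\mu h=\sum_x\mu(x)h(x)$ and $Ph(x)=\sum_yP(y\mid x)h(y)$. A distribution $\xi$ is *stationary* if $\xi P=\xi$. The image of $\mu$ under a map $\phi$ is $\phi\mu$.

The total variation distance is $\mathcal D(\mu,\nu)=\frac12\|\mu-\nu\|_1$. Since $(\mu-\nu)h=(\mu-\nu)(h-\frac12)$,

$$|(\mu-\nu)h|\le \mathcal D(\mu,\nu)\qquad\text{whenever }0\le h\le1. \tag{1}$$

**Objectives and values.** Fix $\gamma\in(0,1)$ and disjoint sets of *target* and *bad* states. A path earns $\gamma^n$ if it first reaches a target at time $n$ without having met a bad state, and earns $0$ otherwise. The *value* $V(x)\in[0,1]$ is the expected earning from $x$. It satisfies the Bellman equations

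$$V=1\text{ on targets},\qquad V=0\text{ on bad states},\qquad V=\gamma PV\text{ elsewhere}. \tag{2}$$

## 3 Problem Formulation

This section recalls the setting of [1], including the conventions of its Appendices E–G. We index objects by directions to shorten the notation.

**Two-level model.** The map is a finite graph with vertex set $\mathcal V$ and target vertices $T\subseteq\mathcal V$. Each vertex $v$ carries a room $\ell(v)$. A *direction* is an ordered edge $d=\langle v,u\rangle$, and $E$ is the set of directions.

The room $\ell(v)$ that $d$ leaves has states $S_d$, transitions $P_d(\cdot\mid s,a)$, bad states $B_d$, and exit states $O_d$ toward $u$. The room $\ell(u)$ that $d$ enters is started from the entrance distribution $\mathcal I_d$. The initial room is entered through $d_0$.

All rooms share a reset state $r$, written $s_{\rm reset}$ in [1]. It is bad, is not an exit, and has probability zero under each $\mathcal I_d$. (Appendix C treats resets that are not bad.)

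**Latent rooms.** Each room has an embedding $\phi$ into a finite latent space. For each $d$ we are given latent transitions $\bar P_d$, a latent policy $\bar\pi_d$, and a latent entrance distribution $\bar{\mathcal I}_d$. In a concrete state $s$, the policy draws $a\sim\bar\pi_d(\cdot\mid\phi(s))$. We write $\mathbb E_a$ for this expectation.

**Assumption 1 (Objectives are preserved).** There are latent sets $\bar B_d,\bar O_d$ such that $s\in B_d$ iff $\phi(s)\in\bar B_d$, and $s\in O_d$ iff $\phi(s)\in\bar O_d$.

Let $U_d$ be the value of $\bar\pi_d$ in the latent room, with targets $\bar O_d\setminus\bar B_d$ and bad states $\bar B_d$.

**High-level control.** The $|\mathcal V|$-memory planners of [1] remember the preceding vertex. Such a planner is a map $\tau\colon E\to E$ from the direction of entry to the chosen direction of exit.

Under the equivalent stationary policy $\pi$, the *MDP plan* $\mathcal M_\Pi$ is a Markov chain $P$. Its states are $r$ and the pairs $(s,d)$ with $s\in S_d\setminus\{r\}$; we read $(r,d)$ as $r$. States are of two kinds.

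- The *doors of $d$* are the states $(s,d)$ with $s\in O_d$, together with $r$ if $d=d_0$. A door of $d$ moves to $(s',\tau(d))$ with $s'\sim\mathcal I_d$.
- Every other state $(s,d)$ is *interior*. It moves to $(s',d)$ with $s'\sim\mathbb E_aP_d(\cdot\mid s,a)$.

The targets are the states $(s,\langle v,u\rangle)\neq r$ with $v\in T$. The bad states are $r$ and the non-target states $(s,d)$ with $s\in B_d$. Let $V$ be the resulting value function. The controller's true value is $V_{\mathbf I}^{\mathcal M_\Pi,\pi}=PV(r)$.

Under $\tau$, the *latent succinct model* $\bar{\mathcal M}^{\mathcal G}_\Pi$ moves from $d$ to $\tau(d)$ with probability $\bar{\mathcal I}_dU_{\tau(d)}$, and otherwise to a sink. Its value $W\colon E\to[0,1]$ therefore satisfies

$$W(d)=\begin{cases}1&\text{if $d$ enters $T$},\\ \gamma\,\big(\bar{\mathcal I}_dU_{\tau(d)}\big)\,W(\tau(d))&\text{otherwise.}\end{cases} \tag{3}$$

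The quantity to bound is the *gap*

$$g=\Big|V_{\mathbf I}^{\mathcal M_\Pi,\pi}-\bar V_{\bar{\mathbf I}}^{\bar{\mathcal M}_\Pi^{\mathcal G},\tau}\Big|=|PV(r)-W(d_0)|.$$

**Training and losses.** The *training room* for $d$ runs $\bar\pi_d$ in the room that $d$ leaves. It jumps from $O_d$ to $r$, and restarts from a training distribution $\mu_d$.

**Assumption 2 (Episodic processes).** The plan and the training rooms have stationary distributions $\xi$ and $\xi_d$. The support of each is the bottom strongly connected component (BSCC) containing $r$.

Define the *local error* of a state of the plan by

$$\varepsilon(x)=\begin{cases}\mathcal D(\phi\mathcal I_d,\bar{\mathcal I}_d)&\text{if $x$ is a door of $d$},\\ \mathbb E_a\,\mathcal D\big(\phi P_d(\cdot\mid s,a),\,\bar P_d(\cdot\mid\phi(s),a)\big)&\text{if $x=(s,d)$ is interior.}\end{cases}$$

The *transition loss* $L_{\mathbf P}^d$ is the $\xi_d$-average of the one-step total variation error in the training room. Exit and reset states contribute nonnegative terms, so

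$$L_{\mathbf P}^d\ \ge\sum_{s:\,(s,d)\text{ interior}}\xi_d(s)\,\varepsilon(s,d). \tag{4}$$

Let $w_d=\sum_{s\ne r}\xi(s,d)$. The *entrance loss* and the mean transition loss are

$$L_{\mathcal I}=\sum_{x\text{ door}}\xi(x)\varepsilon(x),\qquad L_{\mathbf P}=\sum_dw_dL_{\mathbf P}^d .$$

The first is the term identified with $L_{\mathcal I}$ in the proof in [1, App. G]. The second is written $\mathbb E_{R,d\sim\xi_\pi}L_{\mathbf P}^{R,d}$ there. That appendix also displays a marginal giving each direction the weight $w_d$, plus $\xi(r)$ for $d_0$. Those weights can only increase both losses, so our bounds hold under that reading too.

**Problem 1.** Bound $g$ in terms of $L_{\mathcal I}$ and $L_{\mathbf P}$.

## 4 Obtaining the Value Bound

The succinct model makes predictions only at the moments when a room is entered. We extend them to all states of the plan by

$$f(s,d)=\begin{cases}1&\text{if $(s,d)$ is a target},\\ \gamma\,U_d(\phi(s))\,W(d)&\text{otherwise.}\end{cases} \tag{5}$$

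Here $U_d$ accounts for reaching the door, $\gamma$ for crossing it, and $W$ for the rest of the route. Since $r$ is bad, the formula gives $f(r)=0$ for every $d$.

The function $f$ satisfies the true Bellman equations up to the local error $\varepsilon$. Averaging this fact gives the following lemma.

**Lemma 1.** $\ g\,\xi(r)\le\xi\varepsilon$.

**Lifting the guarantees.** The doors contribute $L_{\mathcal I}$ to $\xi\varepsilon$. The interior states are controlled by the training losses, provided that training visits them.

**Theorem 1 (Lifting theorem).** Assume *state coverage*: $\xi(s,d)>0$ implies $\xi_d(s)>0$. Then there is a constant $K\ge0$ such that

$$g\ \le\ \frac{L_{\mathcal I}+K L_{\mathbf P}}{\xi(r)}\ \le\ \frac{L_{\mathcal I}+K L_{\mathbf P}}{\xi(r)\,(1-\gamma)}.$$

One may take $K$ to be

$$K^*=\sup\left\{\frac{\xi(s,d)}{w_d\,\xi_d(s)}\ :\ (s,d)\text{ interior},\ \xi(s,d)>0\right\}\qquad(\sup\emptyset=0)$$

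whenever this is finite, and in particular whenever the rooms are finite.

By Assumption 2, state coverage follows from the inclusion of BSCCs assumed in [1]. The outer inequality is therefore [1, Thm. 5]. The constant $K^*$ does not depend on $\gamma$, the latent transitions, or the latent entrance distributions.

## 5 Obtaining an Explicit Constant

Theorem 1 does not need this section. Its purpose is to express the constant through entrance probabilities, as the appendix of [1] does.

Consider only directions with $w_d>0$. The stationary flow that starts the policy $\bar\pi_d$ in state $s\neq r$ is

$$j_d(s)=\sum_{x\text{ door}}\xi(x)\,P\big((s,d)\mid x\big).$$

Write $j_d=\lambda_dJ_d$ with $J_d$ a distribution. Thus $\lambda_d$ is the frequency with which $\bar\pi_d$ is started, and $J_d$ is its starting distribution. Put $\alpha=\max_d\lambda_d/w_d\le1$.

**Theorem 2 (Entrance shift).**

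(i) If $J_d\le\rho_d\,\mu_d$ for all $d$, then
$$g\le\frac{L_{\mathcal I}}{\xi(r)}+\sum_d\rho_d\,\frac{\lambda_d}{\xi(r)}\,\frac{L_{\mathbf P}^d}{\xi_d(r)}.$$

(ii) If $\mu_d/\rho\le J_d\le\rho\,\mu_d$ for all $d$, then state coverage holds and $K^*\le\rho(\rho+\alpha)$.

The reason is that expected visit counts in a room are linear in the starting distribution. In (i), each policy is charged its loss per training episode, times its expected number of uses per episode, times the entrance ratio.

The constant in [1, Thm. 8] is $\rho^{|\mathcal S|}/\xi^{\min}_{\rm continue}$, obtained from a perturbation theorem for Markov chains [11]. In stationarity each policy stops as often as it starts, so $\xi^{\min}_{\rm continue}=1-\alpha$. Since $\rho\ge1$ and $|\mathcal S|\ge2$,

$$\rho(\rho+\alpha)\le\rho^2(1+\alpha)\le\frac{\rho^{|\mathcal S|}}{1-\alpha}.$$

There is one difference in the definition of $\rho$. In [1], the entrances to a room are pooled over all exit directions. The definitions agree when the starting distribution in a room does not depend on the exit chosen, and then Theorem 2 implies the constant of [1]. In general, pooling is not valid.

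**Example 1 (Entrances cannot be pooled).** Take four distinct rooms and the route $v_0\to v\to u\to v\to t$, with $T=\{t\}$. Every room visit consists of two states. All moves are deterministic except in $\ell(u)$, whose second state is the exit with probability $p$ and otherwise a dead end followed by a reset. The visit to $\ell(t)$ also ends in a reset. Hence $\alpha=\frac12$ and the true value is $\gamma^8p$.

Room $\ell(v)$ is entered in state $y$ from $v_0$ and in state $z$ from $u$. Each other room has one entry state. Train every room from its pooled entrance distribution, so the pooled ratio is $1$ and the resulting constant is $K=2$. Training in $\ell(v)$ then starts in $z$ with probability $p/(1+p)$.

Let $e=\langle v,t\rangle$, and let $\bar\pi_e$ reach its exit from both $y$ and $z$ by an action that no other policy uses. Let the latent model be an exact copy, except that this action sends $z$ to $r$. Then $W(d_0)=0$, so $g=\gamma^8p$.

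The only nonzero loss is $L^e_{\mathbf P}=\xi_e(z)\le p/3$, and $w_e/\xi(r)=2p$. With $K=2$, even the weaker bound of Theorem 1 would give

$$\gamma^8p\le\frac{4p^2}{3(1-\gamma)},$$

which fails for small $p$. Sufficiently small self-loops at the entry states make all chains aperiodic and preserve the failure. The example concerns only the explicit constant in the appendix of [1], not the statement of its Theorem 5.

## 6 Conclusion

The lifting theorem follows from a single Bellman inequality averaged over the stationary distribution. Because a reset ends the attempt to reach the target, the argument needs no contraction from discounting, and the factor $1/(1-\gamma)$ disappears. The cost of training rooms separately is governed by the entrance ratio of each policy, whatever the size of the rooms.

## Appendix

### A Proofs from Sect. 4

**Proof of Lemma 1.** First, every door $x$ of $d$ satisfies

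$$|W(d)-Pf(x)|\le\varepsilon(x). \tag{6}$$

If $d$ enters $T$, both terms equal $1$. Otherwise, by (3) and (5), their difference is $\gamma W(\tau(d))\,(\bar{\mathcal I}_d-\phi\mathcal I_d)U_{\tau(d)}$, and (1) applies.

Next, every state $x=(s,d)$ that is neither a target nor bad satisfies

$$|f(x)-\gamma Pf(x)|\le\varepsilon(x). \tag{7}$$

If $x$ is a door, then $U_d(\phi(s))=1$ by Assumption 1, so $f(x)=\gamma W(d)$ and (6) applies. If $x$ is interior, then $\phi(s)\notin\bar O_d\cup\bar B_d$, and the Bellman equation for $U_d$ gives

$$f(x)-\gamma Pf(x)=\gamma^2W(d)\;\mathbb E_a\big(\bar P_d(\cdot\mid\phi(s),a)-\phi P_d(\cdot\mid s,a)\big)U_d,$$

so (1) applies again.

Now put $\Delta=|V-f|$. At every state,

$$\Delta(x)+g\,\mathbf 1\{x=r\}\ \le\ P\Delta(x)+\varepsilon(x). \tag{8}$$

Indeed:

- At $r$, we have $\Delta(r)=0$, and (6) gives $g\le|PV(r)-Pf(r)|+|Pf(r)-W(d_0)|\le P\Delta(r)+\varepsilon(r)$.
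- At targets and the other bad states, $f=V$, so the left side is $0$.
- Elsewhere $V=\gamma PV$, so (7) gives $\Delta(x)\le\gamma P\Delta(x)+\varepsilon(x)$.

Average (8) over $\xi$. Since $\xi P\Delta=\xi\Delta\le 1$, these terms cancel, leaving $g\,\xi(r)\le\xi\varepsilon$. ∎

**Proof of Theorem 1.** Write $\xi\varepsilon=L_{\mathcal I}+A$, where $A=\sum_{x\text{ interior}}\xi(x)\varepsilon(x)$. By Lemma 1, it suffices to show $A\le KL_{\mathbf P}$. Coverage makes every denominator in $K^*$ positive. If $K^*<\infty$, then by (4),

$$A\le K^*\sum_{(s,d)\text{ interior}}w_d\,\xi_d(s)\,\varepsilon(s,d)\le K^*L_{\mathbf P}.$$

If $K^*=\infty$, which requires an infinite room, only the existence of some $K$ is claimed. When $L_{\mathbf P}>0$, take $K=A/L_{\mathbf P}$. When $L_{\mathbf P}=0$, coverage and (4) force $A=0$. ∎

### B Proofs from Sect. 5

**Proof of Theorem 2.** Fix $d$ and index all vectors by $S_d\setminus\{r\}$. Let $Q$ be the room's transition matrix under $\bar\pi_d$ on these states, with the rows of $O_d$ set to zero. Put $m(s)=\xi(s,d)$, $\nu(s)=\xi_d(s)$, and $b=\xi_d(r)$. Stationarity of the two chains reads

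$$m=j_d+mQ,\qquad \nu=b\mu_d+\nu Q.$$

Both chains reach $r$ almost surely from their stationary distributions, so $mQ^n\to0$ and $\nu Q^n\to0$. Iterating, with $G=\sum_{n\ge0}Q^n$, gives

$$m=j_dG,\qquad \nu=b\,\mu_dG.$$

In particular, $0<\lambda_d\le w_d$. Since $G$ is nonnegative, $J_d\le\rho_d\mu_d$ implies

$$m\le\rho_d\,\frac{\lambda_d}{b}\,\nu. \tag{9}$$

Multiply (9) by $\varepsilon(s,d)$ and sum over interior states. Then (4) and Lemma 1 give (i).

For (ii), inequality (9) holds with $\rho_d=\rho$ and gives coverage. The lower bound on $J_d$ gives $m\ge\lambda_d\nu/(\rho b)$. Summing over $s$ yields $w_d\ge\lambda_d(1-b)/(\rho b)$, that is,

$$\lambda_d/b\le\rho w_d+\lambda_d\le(\rho+\alpha)w_d.$$

Substituting into (9) gives $m\le\rho(\rho+\alpha)\,w_d\,\nu$, as required. ∎

### C Remark about Resets

The succinct model is analyzed in [1] with $r$ counted as bad. Its Theorem 9 instead compares the plan with the *latent plan*, and this comparison also makes sense when $r$ is not bad. Our argument covers that variant.

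The latent plan is the chain $\bar P$ built as in Sect. 3 from the latent components, with $r$ the only state embedded to the latent reset. Let $\bar V$ be its value function. Extend $\phi$ by $\phi(s,d)=(\phi(s),d)$, and put

$$f=\bar V\circ\phi,\qquad \Delta=|V-f|,\qquad g=|PV(r)-\bar P\bar V(\phi(r))|.$$

By (1), $|Pf(x)-\bar P\bar V(\phi(x))|\le\varepsilon(x)$ for every $x$. As before, $\Delta\le P\Delta+\varepsilon$ away from $r$, and $g\le P\Delta(r)+\varepsilon(r)$.

If $r$ is bad, then $\Delta(r)=0$ and (8) is unchanged. If it is not, then $\Delta(r)=\gamma g$, so (8) holds with $(1-\gamma)g$ in place of $g$. Averaging and using $A\le KL_{\mathbf P}$ gives

$$g\le\frac{L_{\mathcal I}+KL_{\mathbf P}}{\xi(r)(1-\gamma)}.$$
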